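# Isolation Distributional Kernel: Sharp Limits on the Gain from a Larger Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolation Distributional Kernel (IDK) compares two distributions through the masses they place in cells built from $\psi$ random data points. It is tuned by searching over $\psi$. We determine the most this search can gain in $\mathbb R^d$, $d\ge2$, when the points are drawn independently and a location can belong only to the cell of its nearest sampled point. For the hypersphere IDK of Ting, Xu, Washio and Zhou with infinitely many partitionings, any two distributions separated by some $\psi$ are already separated by $\psi=d+2$, whatever the data distribution. The value $d+2$ cannot be lowered when the two distributions may lie outside the support of the data, as anomalies can. Moving from the best sample size up to $d+2$ to a larger $\psi$ multiplies the squared IDK distance by at most $O_d(\psi^{\lfloor3d/2\rfloor+2})$, and we construct datasets that attain this order. For Voronoi cells the threshold is $d+1$ and the sharp exponent is $\lfloor3d/2\rfloor+1$. We also show that the Voronoi kernel is characteristic on the support of every data distribution if and only if $\psi\ge d+1$.

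## 1 Introduction

Many objects, such as images, trajectories and clusters of galaxies, are recorded as groups of points. Kernel mean embedding [2] turns each group into one point of a Hilbert space. A detector working in that space can tell two groups apart only if their embeddings differ.

Ting, Xu, Washio and Zhou [1] build the embedding from the data dependent Isolation Kernel [3], [4], and call the result Isolation Distributional Kernel (IDK). Each of $t$ partitionings places hyperspheres around $\psi$ sampled points. Their experiments fix $t$ and search over $\psi=2,4,\dots,4096$.

Their Theorem 2 states that IDK is characteristic on the support of the data as $t\to\infty$. It treats all $\psi\ge2$ alike, gives no estimate of the distance between embeddings, and does not cover distributions outside the support. So it leaves open how much a larger $\psi$ can add. We answer this in the worst case for $d\ge2$ and independent draws, with constants that depend on $d$.

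Our contributions are:

1. Proving that, as $t\to\infty$, the hypersphere IDK separates the same pairs of distributions at every $\psi\ge d+2$. The same holds for Voronoi cells at every $\psi\ge d+1$.
2. Bounding the gain in squared distance over the best sample size up to that threshold. The gain is $O_d(\psi^{\lfloor3d/2\rfloor+2})$ for hyperspheres and $O_d(\psi^{\lfloor3d/2\rfloor+1})$ for Voronoi cells.
3. Constructing datasets, with two groups outside each dataset, that attain both thresholds and both exponents. For hyperspheres the exponent remains sharp when the data have a smooth density that is positive everywhere.
4. Showing that the Voronoi kernel is characteristic on the support of every data distribution exactly when $\psi\ge d+1$. The full-rank property stated for Isolation Kernel in [5], [6] therefore needs a condition on $\psi$.

## 2 Background

This section defines the two kernels and two measures of separation. Table 1 lists the main symbols. Throughout, $d\ge2$, and $C_d,c_d$ are positive constants that depend only on $d$.

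**Table 1.** Symbols.

| Symbol | Meaning |
|---|---|
| $P$ | data distribution on $\mathbb R^d$, from which the kernel is built |
| $\mathcal D$ | set of values of $\psi$ independent draws from $P$ |
| $\theta[z;W]$ | cell of $z$ when the set of centres is $W$ |
| $\mu,\nu$ | the two distributions being compared |
| $\Delta_\psi$ | squared IDK distance |
| $\pi_\psi$ | probability that one partitioning separates $\mu$ from $\nu$ |
| $s$ | $d+2$ for hyperspheres and $d+1$ for Voronoi cells |
| $r$ | $\lfloor d/2\rfloor$ |

### 2.1 Isolation Kernel

Let $P$ be a Borel probability measure on $\mathbb R^d$, for example the uniform distribution on a dataset. For $z\ne y$, let $h_{z,y}(x)$ indicate that $x$ is closer to $z$ than to $y$. Ties go to the lexicographically smaller of $z$ and $y$, so $h_{z,y}$ is the indicator of an open or closed halfspace containing $z$.

**Definition 1.** Put $\ell_{z,z}=1$ and, for $z\ne y$,

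$$
\ell_{z,y}(x)=\begin{cases}
h_{z,y}(x)\,\mathbf 1(\|x-z\|<\|y-z\|)&\text{for hyperspheres},\\
h_{z,y}(x)&\text{for Voronoi cells}.
\end{cases}
$$

For a finite set $W$ and $z\in W$, the isolating partition, or *cell*, $\theta[z;W]$ is given by

$$
\mathbf 1_{\theta[z;W]}=\prod_{y\in W}\ell_{z,y}.\tag{1}
$$

Isolation Kernel $\kappa_\psi(x,x')$ is the probability that one cell $\theta[z;\mathcal D]$ contains both $x$ and $x'$.

The Voronoi kernel is that of [4]. For hyperspheres, $x$ belongs to the cell of its nearest centre if it lies in that centre's nearest-neighbour ball, and to no cell otherwise. This is the rule stated in the proof of Theorem 1 of [1]. Figure 1 of [1] can also be read as passing an uncovered point to a farther centre that covers it. We do not treat that variant.

### 2.2 Isolation Distributional Kernel

With $t$ independent partitionings, the embedding $\widehat\Phi(\mu)$ lists the masses $\mu(\theta)$ of all their cells.

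**Definition 2.** For a finite signed measure $\sigma$, let

$$
q(W)=\sum_{z\in W}\sigma(\theta[z;W])^2,\qquad
\Delta_\psi=\mathbb E\,q(\mathcal D),\qquad
\pi_\psi=\Pr\big(q(\mathcal D)>0\big).
$$

Suppose $\sigma=\mu-\nu$ for two distributions. Then $\Delta_\psi$ is the almost sure limit of $t^{-1}\|\widehat\Phi(\mu)-\widehat\Phi(\nu)\|^2$. For finite $t$, the two embeddings coincide with probability $(1-\pi_\psi)^t$. A single centre has cell $\mathbb R^d$, so $\Delta_1=\pi_1=0$.

We say that sample size $\psi$ *separates* $\mu$ and $\nu$ if $\Delta_\psi>0$, or equivalently $\pi_\psi>0$. The kernel is *characteristic on the support of $P$* if it separates all distinct distributions concentrated on that support. Unless stated otherwise, $\mu$ and $\nu$ need not be concentrated there.

## 3 How Much Can a Larger Sample Gain?

We first express every cell through cells that have at most $s$ centres, and then compare sample sizes.

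### 3.1 Reducing a cell to small samples

We use two classical facts about a $d$-dimensional convex polytope $Q\subset\mathbb R^d$.

- **Brianchon–Gram relation** [8]. For a nonempty face $F$, let $K_F$ be the intersection of the halfspaces defining the facets that contain $F$, with $K_Q=\mathbb R^d$. Then $\mathbf 1_Q=\sum_F(-1)^{\dim F}\mathbf 1_{K_F}$ at every point.
- **Upper Bound Theorem** [9]. If $Q$ has at most $m$ facets, it has $O_d(m^{r})$ faces.

The first lemma is a standard consequence. We include the proof because our halfspaces need not be closed or in general position.

**Lemma 1.** *Let $h_1,\dots,h_N$ be indicators of open or closed halfspaces with a common point. There are integers $c_A$ such that, everywhere on $\mathbb R^d$,*

$$
\prod_{j=1}^Nh_j=\sum_{|A|\le d}c_A\prod_{j\in A}h_j,
\qquad\text{and}\qquad
\sum_Ac_A^2\le C_d(N+1)^r .
$$

*Proof.* The vector $(h_1,\dots,h_N)$ takes finitely many values. Choose a finite set $U$ on which it takes all of them. It suffices to prove the identity on $U$.

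By small translations, replace each halfspace by a closed one that contains the same points of $U$ and has none on its boundary. Add the $d+1$ halfspaces of a simplex whose interior contains $U$. After a further small perturbation, the bounding hyperplanes are distinct and no $d+1$ of them share a point.

The intersection $Q$ has a point of $U$ in its interior. So it is a $d$-dimensional polytope with at most $N+d+1$ facets, and each nonempty face lies in at most $d$ facets.

Apply the Brianchon–Gram relation to $Q$. The added halfspaces have indicator $1$ on $U$, so each term becomes, up to sign, a product of at most $d$ of the $h_j$. A face is determined by the facets containing it. Hence each product arises at most $2^{d+1}$ times, and $\sum c_A^2$ is at most $2^{d+1}$ times the number of faces. The Upper Bound Theorem completes the proof. ∎

**Lemma 2.** *For either kernel, every finite $W$ and every $z\in W$, there are integers $c_T$ such that*

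$$
\mathbf 1_{\theta[z;W]}=\sum_{z\in T\subseteq W,\ |T|\le s}c_T\,\mathbf 1_{\theta[z;T]},
\qquad \sum_Tc_T^2\le C_d|W|^r .\tag{2}
$$

*Proof.* The case $|W|=1$ is trivial. For Voronoi cells, apply Lemma 1 to Eq (1).

For hyperspheres, let $y_0$ be a nearest neighbour of $z$ in $W\setminus\{z\}$. Its ball factor in Eq (1) implies all the other ball factors. Thus, for every $A\subseteq W\setminus\{z,y_0\}$,

$$
\mathbf 1_{\theta[z;\{z,y_0\}\cup A]}=\ell_{z,y_0}\prod_{y\in A}h_{z,y}.
$$

Apply Lemma 1 to the functions $h_{z,y}$ with $y\in W\setminus\{z,y_0\}$, and multiply by $\ell_{z,y_0}$. ∎

### 3.2 The upper bound

**Theorem 1.** *For either kernel, every $P$, every finite signed measure $\sigma$ and every $\psi\ge s$,*

$$
\Delta_\psi\le C_d\,\psi^r\sum_{k=1}^s\binom\psi k\Delta_k,
\qquad
\pi_\psi\le\sum_{k=1}^s\binom\psi k\pi_k .\tag{3}
$$

*In particular, if $\sigma$ is the difference of two distributions, then*

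$$
\Delta_\psi\le C_d\,\psi^{s+r}\max_{2\le k\le s}\Delta_k,
\qquad
\pi_\psi\le\psi^{s}\max_{2\le k\le s}\pi_k .\tag{4}
$$

*Proof.* Integrate Eq (2) against $\sigma$, apply the Cauchy–Schwarz inequality, and sum over $z\in\mathcal D$. If $z_1,\dots,z_\psi$ are the draws, this gives

$$
q(\mathcal D)\le C_d\psi^r\sum_{\substack{T\subseteq\mathcal D\\1\le|T|\le s}}q(T)
\le C_d\psi^r\sum_{\substack{I\subseteq\{1,\dots,\psi\}\\1\le|I|\le s}}q(\{z_i:i\in I\}).
$$

For $|I|=k$, the draws indexed by $I$ form a sample of size $k$. Taking expectations proves the first inequality in Eq (3). If $q(\mathcal D)>0$, some term on the right is positive, so a union bound proves the second.

Eq (4) follows from $\Delta_1=\pi_1=0$ and $\sum_{k=2}^s\binom\psi k\le\psi^s$. ∎

### 3.3 Saturation

To compare single sample sizes we need a monotonicity property. For a finite dataset it follows by repeating a draw. The next lemma also covers distributions without atoms.

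**Lemma 3.** *For either kernel, if $\Delta_\psi=0$, then $\Delta_k=0$ for $2\le k\le\psi$.*

*Proof.* By Fubini's theorem, for $P$-almost every $z$ we have $\int\prod_{j=1}^{\psi-1}\ell_{z,y_j}\,d\sigma=0$ for almost all $(y_1,\dots,y_{\psi-1})$. Fix such a $z$.

The map $y\mapsto\ell_{z,y}$ is measurable into the separable space $L^1(|\sigma|)$. Let $R$ be the support of the image of $P$ under this map. Its elements are indicator functions, and $\ell_{z,y}\in R$ for almost every $y$.

The function $(f_1,\dots,f_{\psi-1})\mapsto\int\prod_jf_j\,d\sigma$ is continuous on $R^{\psi-1}$, because $|\prod f_j-\prod g_j|\le\sum|f_j-g_j|$ for indicators. It vanishes almost everywhere under the product measure, and hence on all of $R^{\psi-1}$.

We may therefore repeat a factor, which does not change a product of indicators. It follows that $\int\prod_{j=1}^{k-1}\ell_{z,y_j}\,d\sigma=0$ for almost all $(y_1,\dots,y_{k-1})$. So the cell of the first of $k$ draws almost surely has mass zero. By symmetry, so does every other cell. ∎

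**Corollary 1.** *For either kernel and every $P$, all sample sizes $\psi\ge s$ separate the same pairs of distributions. These include every pair separated by a smaller sample size.*

*Proof.* Suppose $\Delta_\psi=0$ for some $\psi\ge s$. Lemma 3 gives $\Delta_2=\dots=\Delta_s=0$. Theorem 1 then gives $\Delta_k=0$ for all $k$. ∎

Put simply: **with unlimited partitionings, $d+2$ hyperspheres separate every pair of distributions that any number of hyperspheres can separate.**

## 4 Proposed Construction for the Lower Bound

This section shows that the threshold $s$ and both exponents in Eq (4) are optimal.

**Theorem 2.** *For either kernel and every $\psi\ge s$, there is a finite dataset $X\subset\mathbb R^d$, with $P$ uniform on $X$, for which the following hold.*

*(a) There are finitely supported distributions $\mu,\nu$ with*

$$
\Delta_k=0\quad(k<s),\qquad \Delta_\psi\ge c_d\,\psi^{s+r}\Delta_s>0 .
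$$

*(b) There are finitely supported distributions $\mu,\nu$ with*

$$
\pi_k=0\quad(k<s),\qquad \pi_\psi\ge c_d\,\psi^{s}\pi_s>0 .
$$

*In both parts the atoms of $\mu$ and $\nu$ lie outside $X$.*

We first build a signed measure that is seen only when $s$ specified points are all sampled. We then arrange for order $\psi^r$ such measures to add up in one cell.

### 4.1 A difference that needs $s$ specified centres

Let $X$ be a finite set containing the origin $0$. The *walls* of $X$ are the bisecting hyperplanes of its pairs of points. For hyperspheres, they also include every sphere that is centred at one point of $X$ and passes through another. Each function $\ell_{a,b}$ with $a,b\in X$ is locally constant away from the walls.

Fix $y_0\in X\setminus\{0\}$ and a wall $\Sigma$ as follows.

- For hyperspheres, $y_0$ is the unique nearest neighbour of $0$ in $X$, and $\Sigma$ is the sphere about $0$ through $y_0$.
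- For Voronoi cells, $\Sigma$ bisects the pair $\{0,y_0\}$ and no other pair of $X$.

Let $w\in\Sigma$ lie on no other wall. Its *pattern* is the set of $y\in X$ with $\|w-y\|<\|w\|$. Call $T=\{0,y_0\}\cup B$, where $B\subseteq X\setminus\{0,y_0\}$, a *key* if every subset $I\subseteq B$ is the pattern of some such point $w_I$.

**Lemma 4.** *For every key $T$ there is a finitely supported signed measure $\sigma_T$ of total mass zero with the following property. For every $W\subseteq X$ and $a\in W$,*

$$
\sigma_T(\theta[a;W])=\begin{cases}
\mathbf 1(T\subseteq W)&a=0,\\
-\mathbf 1(T\subseteq W)&a=y_0\text{ and the cells are Voronoi cells},\\
0&\text{otherwise}.
\end{cases}
$$

*Its atoms lie outside $X$ and on no wall.*

*Proof.* Choose $w_I^+$ near $w_I$ on the same side of $\Sigma$ as $0$, and $w_I^-$ near $w_I$ on the other side. Take both outside $X$ and within a ball about $w_I$ that meets no other wall. Define

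$$
\sigma_T=\sum_{I\subseteq B}(-1)^{|I|}\big(\delta_{w_I^+}-\delta_{w_I^-}\big).\tag{5}
$$

The only functions $\ell_{a,b}$ that can differ at $w_I^+$ and $w_I^-$ are $\ell_{0,y_0}$ and, for Voronoi cells, $\ell_{y_0,0}$. By Eq (1), all cells therefore have mass zero unless $0,y_0\in W$. Even then, only the cell of $0$ and the Voronoi cell of $y_0$ can have nonzero mass.

Suppose $0,y_0\in W$. We have $\ell_{0,y_0}(w_I^+)=1$ and $\ell_{0,y_0}(w_I^-)=0$. For $y\notin\{0,y_0\}$ we have $\ell_{0,y}(w_I^+)=\mathbf 1(y\notin I)$. In the hypersphere case this uses $\|w_I^+\|<\|y_0\|<\|y\|$. Hence

$$
\sigma_T(\theta[0;W])=\sum_{I\subseteq B\setminus W}(-1)^{|I|}=\mathbf 1(B\subseteq W).
$$

Voronoi cells partition $\mathbb R^d$ and $\sigma_T$ has total mass zero, so the Voronoi cell of $y_0$ has the opposite mass. ∎

**Example.** For hyperspheres in the plane, let $X$ consist of $0$, $y_0=(0,-25)$, $y_1=(-15,30)$ and $y_2=(15,30)$. The points

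$$
w_\emptyset=(25,0),\quad w_1=(-20,15),\quad w_2=(20,15),\quad w_{12}=(7,24)
$$

show that $X$ is a key. Let $\mathsf G=\{0.99w_\emptyset,\ 1.01w_1,\ 1.01w_2,\ 0.99w_{12}\}$, and form $\mathsf G'$ by exchanging the factors $0.99$ and $1.01$. Every cell built from at most three points of $X$ contains equally many points of the two groups. With all four centres, the cell of $0$ contains one point of $\mathsf G$ and none of $\mathsf G'$.

### 4.2 Many keys around one centre

**Lemma 5.** *For either kernel and every positive multiple $M$ of $3$, there is a set $X$ with $M\le|X|\le rM+4$ that contains at least $M^r/3$ keys of size $s$.*

*Proof.* Let $Q$ be the product of $r$ regular $M$-gons, with one further segment factor if $d$ is odd. Centre all factors at the origin. All vertices of $Q$ then have the same norm, and we scale $Q$ so that they lie on the unit sphere $S$. The polytope $Q$ is simple: each vertex lies on exactly $d$ facets. It has $rM$ or $rM+2$ facets and at least $M^r$ vertices.

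*Voronoi cells.* Let $X$ consist of $0$ and its reflections in the facet hyperplanes of $Q$. The closure of the cell of $0$ is $Q$. Perturb the nonzero points slightly so that distinct pairs have distinct bisectors. Since $Q$ is simple, the cell remains a simple polytope with the same face structure.

Take a vertex $v$ of this cell, and let $y_0,\dots,y_{d-1}$ define the facets through $v$. Let $\Sigma$ bisect $\{0,y_0\}$. Near $v$, the other $d-1$ hyperplanes divide $\Sigma$ into $2^{d-1}$ relatively open orthants, and all remaining facet inequalities hold strictly. Other walls meet $\Sigma$ in nowhere dense sets and can be avoided. Thus $\{0,y_0,\dots,y_{d-1}\}$ is a key. Distinct vertices give distinct keys.

*Hyperspheres.* A key now needs $2^d$ patterns on a surface of dimension $d-1$. We obtain half of them at each end of a chord.

**Step 1: move some facets.** If $d$ is even, number the sides of the first polygon cyclically. Translate the facet hyperplanes belonging to sides $1\pmod 3$ slightly inward, and those belonging to sides $0\pmod 3$ slightly outward. Call an edge of the original $Q$ *special* if it is the product of a side numbered $2\pmod3$ with a vertex of each other factor.

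If $d$ is odd, consider the two facet hyperplanes belonging to the ends of the segment. Translate one slightly inward and the other slightly outward. Call the edges parallel to the segment special.

In both cases there are at least $M^r/3$ special edges. The *cap* of a facet is the set of points of $S$ that strictly violate its inequality after these moves. Every facet hyperplane still meets the open unit ball, so each cap is a nonempty open spherical cap.

**Step 2: find the patterns.** A special edge lies on a set $A$ of $d-1$ unmoved facets. One endpoint $u$ lies on a further facet that was moved outward. The other endpoint $v$ lies on a further facet $g$ that was moved inward.

If the moves are small enough, $u$ strictly satisfies every inequality outside $A$. The point $v$ strictly violates that of $g$ and strictly satisfies all others outside $A$.

The line through $u$ and $v$ crosses $S$ transversally at both points. So the $d-1$ affine functions defining the facets in $A$ are local coordinates on $S$ near each of them. Consequently, for every $I\subseteq A\cup\{g\}$, some nonempty open subset of $S$ lies in the caps of $I$ and misses the closures of all other caps. It is found near $u$ if $g\notin I$, and near $v$ if $g\in I$.

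Distinct special edges have distinct endpoints $v$, and hence distinct sets $A\cup\{g\}$.

**Step 3: shrink the caps.** Step 2 with $I=\emptyset$ gives a point $y_0\in S$ outside the closure of every cap. Project stereographically from $y_0$, scale $\mathbb R^{d-1}$ by a small factor, and project back. This homeomorphism of $S$ sends caps to caps. For a small enough factor, all the new caps lie within angle $30^\circ$ of $-y_0$.

Every nonempty set $I$ from Step 2 still occurs on an open subset of $S$. The empty set occurs near the equator $\langle x,y_0\rangle=0$.

**Step 4: turn the caps into centres.** Write each new cap as $\{x\in S:\langle x,e\rangle>\rho\}$, where $\|e\|=1$ and $\rho\ge\cos30^\circ$. Assign to it the point $y=2\rho e$. Then $\|y\|>1$, and a point of $S$ is strictly closer to $y$ than to $0$ exactly when it lies in the cap.

Let $X$ consist of these points, $0$ and $y_0$. Then $y_0$ is the unique nearest neighbour of $0$, and $\Sigma=S$. On the open sets of Step 3 we have $\langle x,y_0\rangle<1/2$, so $y_0$ is in none of their patterns. Every other wall meets $S$ in a nowhere dense set and can be avoided.

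Hence $0$, $y_0$ and the $d$ points assigned to $A\cup\{g\}$ form a key of size $d+2$ for each special edge. Finally, $|X|$ exceeds the number of facets by two. ∎

### 4.3 Proof of Theorem 2

Apply Lemma 5 with $M=3\psi$, and put $n=|X|$. Then $3\psi\le n\le3d\psi$. Choose $L\ge1$ of the keys and let $\sigma$ be the sum of their measures $\sigma_T$. This measure is nonzero by Lemma 4 and has total mass zero. It is therefore a positive multiple of some $\mu-\nu$. Scaling does not affect the claims, so we work with $\sigma$.

A sample of size $k<s$ contains no key, so $\Delta_k=\pi_k=0$. A sample of size $s$ contains a key only if it equals that key. Lemma 4 gives

$$
\pi_s=\frac{L\,s!}{n^s},\qquad \pi_s\le\Delta_s\le2\pi_s .\tag{6}
$$

Among $\psi$ draws, the probability that each point of a given key is drawn exactly once is

$$
p=\frac{\psi(\psi-1)\cdots(\psi-s+1)}{n^s}\Big(1-\frac sn\Big)^{\psi-s}
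\ge\frac{s!}{s^s}\,(3d)^{-s}\exp(-s/2).
$$

Here we used $1-x\ge\exp(-3x/2)$ for $0\le x\le1/3$. The lower bound depends only on $d$.

Let $Y$ count the chosen keys whose points are each drawn exactly once. If $Y>0$, then $0\in\mathcal D$, and Lemma 4 gives $\sigma(\theta[0;\mathcal D])\ge Y$. Therefore

$$
\Delta_\psi\ge\mathbb E\,Y^2\ge(\mathbb E\,Y)^2=L^2p^2,\qquad \pi_\psi\ge p .\tag{7}
$$

For (a), take $L\ge(3\psi)^r/3$. Eqs (6) and (7) give

$$
\frac{\Delta_\psi}{\Delta_s}\ge\frac{Lp^2n^s}{2\,s!}\ge c_d\,\psi^{s+r}.
$$

For (b), take $L=1$. Then $\pi_\psi/\pi_s\ge p\,n^s/s!\ge c_d\psi^s$. ∎

### 4.4 Smooth densities

The analysis in [1] assumes a data density that is strictly positive where the compared distributions live. This assumption does not improve the exponent.

**Proposition 1.** *For hyperspheres and every $\psi\ge d+2$, there are $P,\mu,\nu$ with smooth densities, that of $P$ positive everywhere, such that*

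$$
\Delta_\psi\ge c_d\,\psi^{\lfloor3d/2\rfloor+2}\max_{2\le k\le d+2}\Delta_k>0 .
$$

*Proof.* In the construction for Theorem 2(a), replace every atom of $P$, $\mu$ and $\nu$ by a smooth bump of small radius. Recall that the atoms of $\mu$ and $\nu$ lie outside $X$ and on no wall.

Consider a sample of size at least two. A centre that shares its bump with another draw has a ball too small to meet the supports of $\mu$ and $\nu$. The cell of any other centre contains the bumps of exactly those atoms that its unsmoothed cell contained, and misses the rest. So the values $\Delta_k$ for $k\le s$ are unchanged. Eq (7) also remains valid, because $Y>0$ implies that the bump at $0$ is drawn exactly once.

Now mix a Gaussian distribution into $P$ with weight $\eta$. Since $0\le q\le4$ for a difference of two distributions, each $\Delta_k$ changes by at most $4k\eta$. A small enough $\eta>0$ preserves the inequality with half the constant. ∎

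## 5 When Is the Voronoi Kernel Characteristic?

For Voronoi cells the threshold applies even within the support of the data.

**Theorem 3.** *The Voronoi kernel with sample size $\psi$ is characteristic on the support of every $P$ on $\mathbb R^d$ if and only if $\psi\ge d+1$.*

*Proof.* Let $\psi\ge d+1$. Suppose that $\sigma=\mu-\nu$ is concentrated on the support of $P$ and has $\Delta_\psi=0$. By Corollary 1, $\Delta_k=0$ for all $k$.

Draw an infinite independent sequence from $P$. Almost surely it is dense in the support, and every cell of every initial segment has $\sigma$-mass zero. Fix such a sequence. Let $N_k(x)$ be the centre whose cell contains $x$ when the first $k$ draws are used.

For bounded continuous $f$, the function $f\circ N_k$ is constant on cells, so $\int f\circ N_k\,d\sigma=0$. Also $N_k(x)\to x$ on the support. Dominated convergence gives $\int f\,d\sigma=0$, and hence $\mu=\nu$.

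Now let $\psi\le d$, and let $P$ be uniform on $X=\prod_{i=1}^d\{0,2^i\}$. For $x,a,b\in X$ with $a\ne b$,

$$
\|x-a\|^2-\|x-b\|^2=\sum_{i:\,a_i\ne b_i}\pm4^i,
$$

where the sign of the $i$-th term depends only on $x_i$. The largest term outweighs all the others together. So on $X$, each $h_{a,b}$ depends on one coordinate, and each cell depends on at most $\psi-1<d$ coordinates.

Split $X$ into two groups by the parity of the number of nonzero coordinates. Flipping a coordinate on which a cell does not depend shows that the cell contains equally many points of each group. The uniform distributions on these disjoint groups therefore have $\Delta_\psi=0$. ∎

In this example, for $2\le\psi\le d$, any two points are separated by some partitioning. Yet the Gram matrix is singular for every $t$, because the parity vector is in its null space. Separation of pairs of points thus does not by itself give the full rank used in the proof of Theorem 2 of [1].

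For hyperspheres on a finite dataset, the conclusion of that theorem does hold for every $\psi\ge2$. If a point and its nearest neighbour in the dataset are both sampled, the cell of that point contains no other data point.

## 6 Consequence for Group Anomaly Detection

The detector IDK$^2$ of [1] builds the kernel from the pooled groups, embeds each group, and then scores the embedded points. The threshold $d+2$ appears in this setting too, although both groups now contribute to the kernel. Groups may contain repeated points here.

**Corollary 2.** *For every $0<\eta\le1/2$, there are groups $\mathsf N$ and $\mathsf A$ of equal size with the following property. Build the hypersphere IDK from any dataset made of copies of them.*

*(i) For $\psi\le d+1$, their embeddings coincide with probability at least $1-t\psi\eta$.*

*(ii) For $\psi=d+2$, their embeddings coincide with probability at most $(1-c_d)^t$.*

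*Proof.* Take one key $T$ of size $s=d+2$. Let $\mathsf G$ and $\mathsf G'$ be the positive and negative atoms in Eq (5), chosen distinct. Each has $2^d$ points. Form $\mathsf N$ and $\mathsf A$ by adding $m$ copies of every point of $T$ to $\mathsf G$ and to $\mathsf G'$. Choose $m$ so that at most a fraction $\eta$ of each group lies outside $T$. The difference of the two empirical distributions is a multiple of $\sigma_T$.

With probability at least $1-t\psi\eta$, all $t\psi$ draws lie in $T$. Lemma 4 then gives (i). For $\psi=s$, a sample equals $T$ with probability at least $s!/(2s)^s$, and such a sample separates the groups. This gives (ii). ∎

When the embeddings coincide, any score computed from the embedded point is the same for $\mathsf N$ and $\mathsf A$. On these examples, **the number of partitionings needed is unbounded as $\eta\to0$ for $\psi\le d+1$, and depends only on $d$ for $\psi=d+2$.**

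## 7 Relation to Existing Work

**Isolation Kernel.** The closest result is Theorem 2 of [1]. Its injectivity claim underlies the use of IDK for trajectories [7]. Its full-rank claim is repeated in [5] and [6], which also use Voronoi cells. As far as we know, no earlier work identifies a threshold in $\psi$ or bounds the worst-case ratio of IDK distances at different sample sizes.

**Inclusion–exclusion.** Lemma 1 is not new in substance. Short inclusion–exclusion formulas for halfspaces and balls were developed by Naiman and Wynn [10] and Edelsbrunner [11]; Goaoc et al. [12] treat general set systems. Varchenko and Gelfand [13] showed that products of at most $d$ halfspace indicators span all functions on the chambers of a hyperplane arrangement. Alternating sums over orthants, as in Eq (5), are the standard test for a term of top degree, as is the parity function used in Section 5.

A parallel threshold is known for piecewise linear functions. Each is a linear combination of maxima of $d+1$ affine functions [14], and $d+1$ cannot be lowered [15].

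Those results take the sets or functions as given. In IDK, each sampled point both cuts other cells and has a cell of its own, and the radii change with the sample. A lower bound must hide a difference from all these cells at once. Lemmas 4 and 5 do this while making order $\psi^r$ differences add up in a single cell.

## 8 Conclusions

We have determined, up to constants depending on $d\ge2$, the most that a larger sample can add to the separation given by IDK. Table 2 collects the results.

**Table 2.** Thresholds and worst-case gains over the best sample size $k\le s$, for arbitrary $P,\mu,\nu$.

| Cells | Threshold $s$ | Gain in $\pi_\psi$ | Gain in $\Delta_\psi$ |
|---|---|---|---|
| Hyperspheres | $d+2$ | $\Theta_d(\psi^{d+2})$ | $\Theta_d(\psi^{\lfloor3d/2\rfloor+2})$ |
| Voronoi | $d+1$ | $\Theta_d(\psi^{d+1})$ | $\Theta_d(\psi^{\lfloor3d/2\rfloor+1})$ |

These are worst-case statements about embeddings. They do not say that a small $\psi$ gives the same detection accuracy at a fixed $t$. The extremal groups consist of close pairs of points, and their size is exponential in $d$.

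Theorems 1 and 2 also hold for sampling without replacement from a finite dataset of distinct points. The proof of Theorem 1 is unchanged, and in Section 4.3 one uses $\pi_s=L/\binom ns$ and $p=\binom\psi s/\binom ns$. Our proofs of Corollary 1 and of the positive half of Theorem 3 require independent draws.
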